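# How many labels does Breaker need on a Galton-Watson tree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maker and Breaker alternately fixate and delete edges at the boundary of the root's component in a Galton-Watson tree. Breaker starts and tries to keep this component finite. Both players see one label at each visible node, which may be any measurable, isomorphism-invariant function of the subtree below that node. We prove that with $K$ possible labels, Maker wins with positive probability whenever the offspring mean exceeds $(3K+1)/\ln 2$. Examples show that no bound below $2K$ suffices. If Breaker almost surely wins on the revealed tree, then finitely many labels can give him an almost sure win if and only if the mean is finite. The mean alone does not bound their number: for a family of trees with at most three children per node, at distance $\varepsilon$ from criticality, the number needed has order $\log(1/\varepsilon)$.

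**Keywords:** Maker-Breaker game, Galton-Watson tree, partial information, pairing strategy, binary subtree.

**MSC2020:** 05C57, 91A43, 60J80

## 1 Introduction

In a Maker-Breaker game on a random board, the outcome depends both on the board and on how much of it the players can see. Vilkas [8] introduced a model for this dependence. Maker tries to build an infinite path from the root of a Galton-Watson (GW) tree, and every visible node $v$ carries information $I(v)$ about its subtree $T_v$.

The three regimes analyzed in [8] behave in two different ways. If nodes carry no information, or only tell whether $T_v$ is infinite, an offspring mean above 2 gives Maker a chance. If the tree is revealed, she needs an infinite complete binary subtree, and even an infinite mean does not guarantee one.

In this article we ask how far a criterion in terms of the mean can be extended. Such a criterion turns out to hold for every finite alphabet, with a threshold of the same order as the size of the alphabet. This is a lower bound on the information Breaker needs, and we complement it with constructions.

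### 1.1 Main results

We write $\xi$ for the number of offspring, $p_k=\mathbb P(\xi=k)$, $\mu=\mathbb E\xi\in[0,\infty]$, and $g$ for the probability generating function. Breaker starts, and $p$ denotes his winning probability under optimal play.

In a *regime with $K$ labels*, $I(v)$ is a measurable, isomorphism-invariant function of $T_v$ taking at most $K$ values. It may depend on infinitely many generations and may be tailored to the offspring distribution.

**Theorem 3.1.** *In every regime with $K$ labels, $\mu>(3K+1)/\ln2$ implies $p<1$.*

The coefficient $3/\ln 2<4.33$ cannot be replaced by anything less than 2.

**Theorem 3.2.** *Consider regimes with $K$ labels in which $I(v)$ depends only on the number of children of $v$. If $\mu>2K$, then $p<1$ in all of them. For every $\mu\in(0,2K)$ there are such a regime and a bounded offspring distribution of mean $\mu$ with $p=1$.*

Let $\kappa(\xi)$ be the least $K$ for which some regime with $K$ labels has $p=1$, and put $\kappa(\xi)=\infty$ if there is none. Define
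$$F(x)=1-g(1-x)-x\,g'(1-x),\qquad \varepsilon=\inf_{0<x\le1}\Big(1-\frac{F(x)}x\Big).\tag{1}$$
Breaker almost surely wins on the revealed tree exactly when $F(x)<x$ on $(0,1]$. We call $\varepsilon$ his *margin*.

**Theorem 4.2.** *If $\mu<\infty$ and $\varepsilon>0$, then*
$$\frac{\mu\ln 2-1}{3}\le\kappa(\xi)\le 2\mu\Big(1+\frac1\varepsilon\Big)+1.$$

So for supercritical trees with margin bounded away from zero, $\log_2\mu+O(1)$ bits per node are necessary and sufficient. It also follows that, if Breaker almost surely wins on the revealed tree, then $\kappa(\xi)<\infty$ if and only if $\mu<\infty$ (Corollary 4.3).

Some dependence on the margin is unavoidable, even for bounded degrees.

**Theorem 5.1.** *Let $p_1=\varepsilon$, $p_2=\frac12$ and $p_3=\frac12-\varepsilon$, where $0<\varepsilon\le\frac16$. Then the margin equals $\varepsilon$, and for absolute constants $c_1,c_2>0$,*
$$c_1\ln(1/\varepsilon)\le\kappa(\xi)\le c_2\ln(1/\varepsilon).$$

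### 1.2 Related work

Day and Falgas-Ravry [2] studied the game of escaping to infinity on deterministic graphs. The closest work to ours is [8], whose last section proposes the study of further regimes. The criterion $\mu>2$ is obtained there by treating the number of playable edges as a random walk. For general labels this description fails, because the label of an ancestor can make the subtrees of its descendants dependent. We know of no earlier bounds in terms of the number of labels.

Binary subtrees of GW-trees were studied by Dekking [3] and by Pakes and Dekking [7], and their maximal height by Mutafchiev [6]. Bollobás, Gunderson, Holmgren, Janson and Przykucki [1] treat a related recursion in bootstrap percolation. From [1, 7] we take the idea of averaging a fixed point inequality over its argument to bound a moment of $\xi$. The weights $1/(k(k-1))$ in Example 1 also occur in [1]. Pairing is a standard tool in positional games, and the potential used for Theorem 3.2 is in the spirit of Erdős and Selfridge [4].

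Theorem 5.1 has an analogue for broadcasting on trees. Jain, Koehler, Liu and Mossel [5] proved that recursive reconstruction with messages of bounded size cannot reach the Kesten-Stigum threshold. Our labels need not be computed recursively, and our proof does not use their results.

## 2 Preliminaries

### 2.1 The game with finitely many labels

Let $T$ be a GW-tree with root $\mathbf 0$ and almost surely finite degrees. We order the children of each node in the usual way, so that their subtrees are i.i.d. given their number. The labels do not depend on this order.

Initially only the root is *internal*. A child of an internal node is *external* if it is neither internal nor deleted. We identify each edge with the child it leads to. In each round Breaker deletes an external node, and then Maker fixates one, making it internal. Both see the label of the root and of every node that has become external. Breaker wins once no external node is left, and Maker wins if this never happens. Strategies may be randomized.

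A *position* records the nodes seen so far, their labels and status, and whose turn it is. Moves depend only on what has been seen and on independent randomness. Given the history, $T$ therefore has the GW-law conditioned on the observed nodes and labels.

Let $V_n$ be the value, as a function of the position, of the game in which Maker has to complete $n$ further moves. It is given by backward induction and decreases to a limit $V$. Breaker can hold Maker's winning probability down to $V_n$ for any $n$. Conversely, every position has finitely many moves, so the recursion passes to the limit. By maximizing the expected value of $V$, Maker turns it into a bounded submartingale that vanishes if she loses. Hence
$$1-p=\lim_{n\to\infty}\mathbb E\,V_n(\text{initial position}).\tag{2}$$

### 2.2 Twins

We call two siblings with the same label *twins*. Suppose that whenever a node becomes internal, some disjoint pairs of twins among its children are selected, and one member of each pair is declared *protected*. This includes the root at the start. The rule may use the order and labels of the children, as well as independent public coin tosses.

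A strategy of Breaker is *polite* if it never deletes a protected node whose partner is external.

**Lemma 2.1.** *Consider a regime with finitely many labels. If Maker has a strategy that wins with probability at least $w$ against every polite strategy, then $1-p\ge w$.*

*Proof.* Exchanging the subtrees of two external twins preserves the GW-law. It also preserves every label seen so far, since labels are isomorphism-invariant. Deleting one twin or the other thus gives isomorphic positions, which have the same $V_n$. So Breaker always has a polite move among those minimizing $V_n$. It follows that $w\le\mathbb E\,V_n(\text{initial position})$ for all $n$, and (2) applies. ∎

### 2.3 Ranks

The *rank* $r(v)$ is the supremum of the heights of complete binary subtrees of $T_v$ rooted at $v$. Padding lists with entries $-1$ when necessary, we have
$$r(v)=1+\text{the second largest rank among the children of }v.\tag{3}$$
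Since $F(x)=\mathbb P(\mathrm{Bin}(\xi,x)\ge2)$, the probabilities $x_n=\mathbb P(r(\mathbf 0)\ge n)$ satisfy $x_0=1$ and $x_{n+1}=F(x_n)$.

By [8, Lemma 4.1], Maker wins on the revealed tree if and only if it contains an infinite complete binary tree rooted at $\mathbf 0$. As degrees are finite, this means $r(\mathbf 0)=\infty$. The function $F$ is continuous and non-decreasing. Hence Breaker almost surely wins on the revealed tree if and only if $F(x)<x$ on $(0,1]$.

## 3 A large mean defeats a small alphabet

**Theorem 3.1.** *In every regime with $K$ labels, $\mu>(3K+1)/\ln2$ implies $p<1$.*

*Proof.* Assume $p=1$. We divide the nodes into *classes* according to their labels. If one label has probability greater than $\frac12$, we split it into two classes by an independent fair coin at each node. Omitting null classes, the class probabilities are
$$0<q_1\le\dots\le q_L\le\tfrac12,\qquad L\le K+1.$$
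Put $s_u=q_1+\dots+q_u$ and $U=\{u\ge0:s_u<\frac12\}$. Since $s_{L-1}\ge\frac12$, we have $|U|\le K$.

*Step 1: a pairing strategy.* Among siblings of the same class, pair the first with the second, the third with the fourth, and so on. Protect the later member of each pair. Let $T^\circ$ be the subtree reached from the root through protected nodes.

If Breaker deletes the partner of a protected external node, Maker fixates that protected node. Otherwise she fixates any protected external node. As long as she can follow this rule, every protected external node has an external partner at Breaker's turn. A polite Breaker therefore never deletes a protected node. If $T^\circ$ is infinite, a protected external node always exists and Maker wins. By Lemma 2.1, $T^\circ$ is almost surely finite.

*Step 2: one inequality for each $u\in U$.* With the convention $0^0=1$, define
$$\varphi_d(s,q)=\sum_{a=0}^{d-1}\big(1-(1-2q)^a\big)(1-2s)^{d-1-a}.$$
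We claim that
$$\mathbb E\,\varphi_\xi(s_u,q_{u+1})\le3\qquad\text{for all }u\in U.\tag{4}$$
If $s_u>\frac13$, this follows from $\varphi_d(s,q)\le1/(2s)$. Otherwise, fix $s>0$ with $s_u\le s\le\frac13$.

Call a node *$n$-deep* if one can descend $n$ steps from it through protected nodes. Let $z_n$ be the probability that the root is $n$-deep. Then $z_0=1$ and $z_n\to0$, so there is an $n$ with $z_n\ge3s>z_{n+1}$.

A node is $n$-deep and of class greater than $u$ with probability at least $3s-s_u\ge2s$. By independent thinning we *mark* some of the root's children with these two properties, so that each child is marked with probability exactly $2s$. The classes and marks of different children are independent.

Suppose the root has $d$ children. If child number $a+1$ has class $j>u$, it is protected exactly when an odd number of the first $a$ children have class $j$. This has probability
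$$\tfrac12\big(1-(1-2q_j)^a\big)\ge\tfrac12\big(1-(1-2q_{u+1})^a\big).$$
So the probability that this child is the last marked one and is protected is at least
$$s\,\big(1-(1-2q_{u+1})^a\big)(1-2s)^{d-1-a}.$$
These events are disjoint for different $a$, and each makes the root $(n+1)$-deep. Consequently
$$3s>z_{n+1}\ge s\,\mathbb E\,\varphi_\xi(s,q_{u+1}).$$
Taking $s=s_u$ proves (4) for $u>0$. For $u=0$, let $s\downarrow0$ and use monotone convergence.

*Step 3: adding the inequalities.* Fix $0\le a<d$ and put $b=d-a$. The function $\psi(t)=1-(1-t)_+^b$ is concave on $[0,\infty)$ and vanishes at 0. For $0\le s<\frac12$ and $0<q\le\frac12$, this gives
$$(1-2s)^b-(1-2s-2q)_+^b=(1-2s)^b\,\psi\Big(\frac{2q}{1-2s}\Big)\le(1-2s)^{b-1}\psi(2q).$$
The sequence $k\mapsto1-(1-2q)^k$ is non-decreasing, concave and zero at $k=0$. Hence $1-(1-2q)^a\ge\min\{1,a/b\}\,\psi(2q)$.

The term with index $a$ in $\varphi_d(s_u,q_{u+1})$ is therefore at least
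$$\min\{1,a/b\}\,\big((1-2s_u)^b-(1-2s_{u+1})_+^b\big).$$
Summed over $u\in U$, the differences telescope to 1. Thus
$$\sum_{u\in U}\varphi_d(s_u,q_{u+1})\ge\sum_{a=0}^{d-1}\min\Big\{1,\frac a{d-a}\Big\}\ge d\int_0^1\min\Big\{1,\frac t{1-t}\Big\}\,dt-1=d\ln2-1,$$
where we used that the integrand increases from 0 to 1. Taking expectations and applying (4), we obtain $\mu\ln2-1\le3K$. ∎

### 3.1 Labels determined by the number of children

For these regimes the best bound can be found exactly. In the extremal examples the possible degrees are widely separated, and each label accounts for almost two units of the mean.

**Theorem 3.2.** *Consider regimes with $K$ labels in which $I(v)$ depends only on the number of children of $v$. If $\mu>2K$, then $p<1$ in all of them. For every $\mu\in(0,2K)$ there are such a regime and a bounded offspring distribution of mean $\mu$ with $p=1$.*

*Proof.* In such a regime the subtrees of the external nodes are independent given the history, each conditioned only on its own label. Let $q_j$ be the probability of label $j$.

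If $\mu>2K$, some label $j$ satisfies $a_j:=\mathbb E[\xi;\,I(\mathbf 0)=j]>2$. For a node with label $j$, the number $N$ of children with label $j$ has mean $(a_j/q_j)\,q_j=a_j$. Let Maker fixate only nodes with this label. While she can do so, the number of such external nodes at Breaker's turns dominates a random walk with steps $N-2$. The walk has positive drift, so with positive probability it starts and stays at 2 or above. Hence $p<1$.

For the second claim, let $a=\mu/K<2$. Choose an integer $L\ge2$ and then an integer $M\ge4$ such that
$$\eta:=2-\frac{aL}{L-1}-\frac{4+8KL^K}{M}>0.$$
Let $\mathbb P(\xi=M^j)=aM^{-j}$ for $1\le j\le K$, and put the remaining mass on 0. Nodes with $M^j$ children get label $j$, and leaves get label 1. A node with label $j$ has $a/q_j$ children on average. We give it weight $w_j=L^j/q_j$, which increases with $j$.

Breaker always deletes a heaviest external node. At his turn, let $S$ be the sum of the external weights, with the largest replaced by the second largest. Put $S=0$ if there are fewer than two external nodes.

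Consider a round in which the second largest weight is $w'$ and Maker fixates a node with label $i$. Then $w_i\le w'$, and the old external nodes that remain have total weight $S-w'-w_i$. Call a new child *light* if its label is at most $i$, and *heavy* otherwise. If there is exactly one heavy child, all other weights are at most $w'$, so it contributes at most $w'$ to the new sum $S'$. In all cases,
$$S'-S\le-2w_i+\sum_{\text{light}}w+w_i\mathbf 1\{\text{one heavy child}\}+\mathbf 1\{\text{at least two heavy children}\}\sum_{\text{heavy}}w.$$
Each child is heavy with probability at most $2aM^{-i-1}$, and there are at most $M^i$ children. The last three terms therefore have expectations at most
$$\frac a{q_i}\sum_{j\le i}L^j\le\frac{aL}{L-1}w_i,\qquad \frac4Mw_i,\qquad \frac a{q_i}\cdot\frac{2a}M\cdot KL^K\le\frac{8KL^K}{M}w_i,$$
respectively. So each move of Maker lowers $S$ by at least $\eta w_i\ge\eta$ in conditional expectation. Since $S$ is non-negative and initially bounded, the expected number of rounds is finite. ∎

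## 4 Replacing the revealed tree by finitely many labels

On the revealed tree Breaker deletes a child of largest rank. We now give him only an interval containing each rank.

**Lemma 4.1.** *Suppose ranks are almost surely finite. Partition $\mathbb N_0$ into $K$ intervals. Assume that for each interval $J$ with $|J|\ge2$, there is almost surely no infinite path from the root with all ranks in $J$. Then $\kappa(\xi)\le K$.*

*Proof.* Label each node by the interval containing its rank. Whenever a node $v$ becomes internal, including the root at the start, Breaker deletes a child of $v$ whose interval is highest. If $v$ has no children, he moves arbitrarily.

By (3), at most one child has rank at least $r(v)$. Suppose there is one, and that either its interval is higher than that of $v$, or the interval of $v$ is a singleton. Then this is the child Breaker deletes. So along a downward path of internal nodes, the intervals never increase and no singleton is repeated.

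If the game lasts forever, König's lemma gives an infinite such path. It eventually stays in one interval $J$ with $|J|\ge2$. By the assumption and a countable union over starting nodes, this has probability zero. ∎

**Theorem 4.2.** *If $\mu<\infty$ and $\varepsilon>0$, then*
$$\frac{\mu\ln 2-1}{3}\le\kappa(\xi)\le 2\mu\Big(1+\frac1\varepsilon\Big)+1.$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, note that $x_{n+1}\le(1-\varepsilon)x_n$, so ranks are almost surely finite.

Single out one child of a node with $d\ge1$ children. Let $R_1\ge R_2$ be the two largest ranks among the other $d-1$ children, padded with $-1$. By (3), the parent's rank lies in
$$H_d=\{R_2+1,\dots,R_1+1\}.$$
This interval is independent of the subtree of the singled-out child.

For $k\ge1$, the event $R_1-R_2\ge k$ says that one of the $d-1$ ranks exceeds the maximum $R$ of the others by at least $k$. Given the others, this has probability $x_{R+k}\le(1-\varepsilon)^{k-1}x_{R+1}$. The $d-1$ events with $k=1$ are disjoint. Hence $\mathbb P(R_1-R_2\ge k)\le(1-\varepsilon)^{k-1}$, and $\mathbb E|H_d|\le1+1/\varepsilon$.

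Define
$$m_n=\sum_{d\ge1}d\,p_d\,\mathbb P(n\in H_d),\qquad M=\sum_{n\ge0}m_n\le\mu\Big(1+\frac1\varepsilon\Big).$$
On a path with all ranks in $J$, the interval $H_d$ formed from the siblings must meet $J$ at every step. By independence, the expected number of such paths of length $\ell$ from the root is at most $(\sum_{n\in J}m_n)^\ell$.

Choose $\theta\in(0,1)$ with $\lfloor M/\theta\rfloor=\lfloor M\rfloor$. Make $\{n\}$ a singleton whenever adding $m_n$ raises the integer part of $(m_0+\dots+m_{n-1})/\theta$. There are at most $M$ such $n$. Their complement consists of at most $M+1$ intervals, each with $\sum_{n\in J}m_n\le\theta<1$. Lemma 4.1 now applies. ∎

**Corollary 4.3.** *Suppose Breaker almost surely wins on the revealed tree. Then $\kappa(\xi)<\infty$ if and only if $\mu<\infty$.*

*Proof.* If $\mu=\infty$, use Theorem 3.1. If $\mu<\infty$, then $\mathbb P(\mathrm{Bin}(d,x)\ge2)\le\min\{dx,d^2x^2\}$ and dominated convergence give $F(x)/x\to0$ as $x\downarrow0$. Since $F$ is continuous and $F(x)<x$ on $(0,1]$, the margin is positive. So Theorem 4.2 applies. ∎

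**Example 1.** The weights $1/(k(k-1))$, $k\ge2$, have generating function $z+(1-z)\ln(1-z)$, for which $F(x)=x$. Now let
$$p_k=\frac1{2k(k-1)}\qquad\text{for }2\le k\le D,$$
and put the remaining mass on 0. Then $F(x)\le x/2$ and $\mu=\frac12\sum_{k=1}^{D-1}1/k$. By Theorem 4.2, $\kappa(\xi)$ has order $\ln D$. For $D=\infty$, Breaker almost surely wins on the revealed tree, while Maker has a chance in every regime with finitely many labels.

## 5 At most three children, close to criticality

**Theorem 5.1.** *Let $p_1=\varepsilon$, $p_2=\frac12$ and $p_3=\frac12-\varepsilon$, where $0<\varepsilon\le\frac16$. Then the margin equals $\varepsilon$, and for absolute constants $c_1,c_2>0$,*
$$c_1\ln(1/\varepsilon)\le\kappa(\xi)\le c_2\ln(1/\varepsilon).$$

Writing $y=1-x$, a direct calculation gives
$$x-F(x)=f(y):=(1-y)\big(\varepsilon+\varepsilon y+(1-2\varepsilon)y^2\big).\tag{5}$$
This proves the claim about the margin. We prove the two bounds in turn, without optimizing the constants.

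### 5.1 Labels for Breaker

Let $y_n=1-x_n$ and $\pi_n=\mathbb P(r(\mathbf 0)=n)$, so that $\pi_n=y_{n+1}-y_n=f(y_n)$. On $[0,\frac12]$, the function $f(y)=(1-y)y^2+\varepsilon(1-3y^2+2y^3)$ is increasing because $\varepsilon\le\frac16$. On the same interval,
$$\tfrac14(y+\sqrt\varepsilon)^2\le f(y)\le(y+\sqrt\varepsilon)^2.\tag{6}$$

Let $N$ be the first index with $y_N>\frac12$, and put $\eta=\frac1{25}$. We apply Lemma 4.1 to the following intervals:

- the singletons $\{0\},\{N\},\dots,\{N+4\}$;
- the interval $[N+5,\infty)$;
- the non-empty sets $J=\{1\le n<N: z\le y_n+\sqrt\varepsilon<(1+\eta)z\}$, where $z=\sqrt\varepsilon\,(1+\eta)^i$ and $i\in\mathbb N_0$.

There are $O(\ln(1/\varepsilon))$ of them.

By (5), $x_{n+1}\le\frac34x_n$ for $n\ge N$, so $x_{N+4}\le\frac12(\frac34)^4<\frac16$. On a path with all ranks at least $N+5$, every node after the first has a sibling of rank at least $N+4$. Since $\xi(\xi-1)\le6$, the expected number of such paths of length $\ell$ is at most $(6x_{N+4})^\ell$, which tends to zero.

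Now let $J$ be an interval of the third kind with $|J|\ge2$, and write $\pi(J)=\sum_{n\in J}\pi_n$. By (6), $(|J|-1)z^2/4\le\eta z$, so $|J|\le8\eta/z$. Therefore
$$6|J|\,\pi(J)\le6|J|^2(1+\eta)^2z^2\le384\,\eta^2(1+\eta)^2<\tfrac23.$$

Give a node of rank $n\in J$ the weight $n-\min J+1$, and all other nodes weight 0. A node of rank $n\in J$ has a first child of rank $n-1$, whose weight is smaller by one. Counting ordered pairs of children, the expected number of its other children with rank in $J$ is at most
$$6\pi_{n-1}\pi(J)/\pi_n\le6\pi(J).$$
So the expected total weight of its children is at most its own weight minus $\frac13$.

By (3), the ranks form a multi-type GW-process. The expected weight of the nodes reached from the root by paths within $J$ thus shrinks by a factor of at most $1-1/(3|J|)$ per generation. Almost surely there is no infinite such path. This proves the upper bound.

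### 5.2 A strategy for Maker

Fix any regime with finitely many labels. Twins may be too infrequent for the strategy of Section 3, so Maker must also make use of a third child.

If a node has exactly two children and they are twins, we call them a *twin pair* and protect the second. Put $\delta=\frac1{15}$. Given values $h(v)\in[0,1]$, assign to a set $A$ of at most three nodes the value
$$h(A)=\begin{cases}
0&\text{if }|A|=1,\\
\frac12\big(h(v)+\min\{h(u),h(v)\}\big)&\text{if }A=\{u,v\}\text{ is a twin pair with }v\text{ protected},\\
\min\{h(u),h(v)\}&\text{for any other }A=\{u,v\},\\
\min\big\{1,\frac{\alpha+\beta}2+\frac{\delta\alpha}3\big\}&\text{if }A\text{ has three nodes with values }\alpha\le\beta\le\gamma.
\end{cases}$$
Let $h_0\equiv1$ and $h_{n+1}(v)=h_n(\text{children of }v)$. The rule is monotone and continuous. Hence $h_n$ decreases to a function $h$ with $h(v)=h(\text{children of }v)$. These values are used only in the analysis, and Maker need not know them.

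**Lemma 5.2.** *We have $1-p\ge\frac14\,\mathbb E\,h(\mathbf 0)$.*

*Proof.* By Lemma 2.1 we may assume Breaker is polite. Maker maintains disjoint *groups* of external nodes. Each group consists of a *core* $A$ and at most one *reserve* $b$. Initially there is one group, whose core is the set of children of the root. A group whose core is a single node is always dropped immediately.

If Breaker deletes a node in a group, Maker responds in that group. Otherwise she discards the first core node of some group and responds as if he had deleted it.

If the core is a twin pair, she fixates its protected node. In all other cases she fixates a uniformly random remaining core node. The children of the fixated node $v$ become the core of a new group. At most two nodes of the old group are left over, and she treats them as follows.

- A single leftover becomes the reserve of the new group.
- With two leftovers, she chooses among three options with equal probability. The first becomes the reserve, or the second does, or both form the core of an additional group without reserve. An unused leftover is discarded.

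Define the *worth* of a group as
$$W=h(A)+\delta\min\{h(A),h(b)\},$$
with $h(b)=0$ if there is no reserve. Dropped groups have worth 0. Let $W_1$ be the worth of the new group and $W_2$ that of the additional group, with $W_2=0$ if there is none. We claim that, given $T$ and the play so far,
$$\mathbb E\big[W_1+\tfrac12W_2\big]\ge W.\tag{7}$$

Conditionally on $v$, the left side is $h(v)$ if nothing is left over. With one leftover $u$, it is $h(v)+\delta\min\{h(v),h(u)\}$. With two leftovers $u,u'$, it is
$$h(v)+\tfrac\delta3\min\{h(v),h(u)\}+\tfrac\delta3\min\{h(v),h(u')\}+\tfrac16\min\{h(u),h(u')\}.$$
There are four cases.

1. *The core has two nodes and one of them is deleted.* Then $h(v)\ge h(A)$ and any reserve is kept, so (7) holds.

2. *The core has two nodes and the reserve is deleted.* Let $m$ be the smaller core value. Then
$$h(v)+\delta m\ge(1+\delta)\,\frac{h(v)+m}2\ge(1+\delta)h(A)\ge W.$$

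3. *The core has values $\alpha\le\beta\le\gamma$ and a core node is deleted.* The two remaining core values are at least $\alpha$ and $\beta$, respectively. With or without a reserve, the left side of (7) is at least
$$\frac{\alpha+\beta}2+\frac{\delta\alpha}3+\frac1{12}\min\{\beta,h(b)\}.$$
This is at least $W$, since $h(A)\le(1+\frac\delta3)\beta$ and $\delta(1+\frac\delta3)<\frac1{12}$.

4. *The core has values $\alpha\le\beta\le\gamma$ and the reserve is deleted.* The left side of (7) is at least
$$\frac{\alpha+\beta+\gamma}3+\frac{2\alpha+\beta}{18}\ge\frac7{12}(\alpha+\beta)\ge(1+\delta)\Big(1+\frac\delta3\Big)\frac{\alpha+\beta}2\ge W.$$

Since $W_1\le2$, we have
$$\big(1-\tfrac14W_1\big)\big(1-\tfrac14W_2\big)\le1-\tfrac14\big(W_1+\tfrac12W_2\big).$$
By (7), the product of $1-W/4$ over all groups is therefore a non-negative supermartingale given $T$. It starts at $1-h(\mathbf 0)/4$ and equals 1 when no group remains. So with conditional probability at least $h(\mathbf 0)/4$ there is always a group, and then Maker wins. ∎

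### 5.3 A gap in the label probabilities

The next lemma shows that a sufficiently large gap between the rare and the common labels gives Maker a chance. We use the absolute constants
$$k=200,\qquad C=6\cdot2^k+1,\qquad B=4C(2^k+1).$$
The exponent is chosen so that $(2k+1)(45/47)^k\le\frac1{12}$.

**Lemma 5.3.** *Let $y\ge\sqrt\varepsilon$. Suppose the labels can be divided into rare ones, of total probability at most $y/2$, and a non-empty set of common ones, each of probability at least $By$. Then $p<1$.*

*Proof.* Note that $By\le1$. We show by induction on $n$ that
$$\mathbb P(h_n(\mathbf 0)\le t)\le Y(t):=y+t^k\qquad\text{for all }t\ge0.\tag{8}$$
This is clear for $n=0$. For the inductive step we may assume $Y:=Y(t)<1$, so that $t<1$. Write $G=\mathbb P(h_n(\mathbf 0)\le t)\le Y$.

*One or three children.* Suppose the root has three children and $h_{n+1}(\mathbf 0)\le t$. Then one of the six ordered pairs of children has $h_n$-values $(X,X')$ satisfying $\frac{47}{45}X+X'\le2t$.

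The variables $X$ and $X'$ are independent, and this event is decreasing in both. We may therefore bound its probability by replacing their laws, one at a time, by the measure on $[0,\infty)$ with distribution function $Y(\cdot)$. That measure has an atom $y$ at 0 and density $kt^{k-1}$. The beta integral, together with $\binom{2k}k\ge4^k/(2k+1)$, gives
$$\mathbb P\big(\tfrac{47}{45}X+X'\le2t\big)\le y^2+2y(2t)^k+\Big(\frac{45}{47}\Big)^k\frac{(2t)^{2k}}{\binom{2k}k}\le y^2+2y(2t)^k+\frac{t^{2k}}{12}.$$
Since $p_3\le\frac12$ and $p_1\le y^2$, roots with one or three children contribute at most
$$CyY+\tfrac14Y^2\tag{9}$$
to $\mathbb P(h_{n+1}(\mathbf 0)\le t)$.

*Two children.* Here $h_{n+1}(\mathbf 0)\le t$ requires a child of value at most $t$. The contribution is thus at most $G-\frac12G^2\le Y-\frac12Y^2$. If $Y\ge4Cy$, adding (9) gives at most $Y$, as required.

Suppose instead that $Y<4Cy$. Then $Y<\frac12$ and $Y(2t)\le2^k\cdot4Cy$. For each common label, a child has this label and value above $2t$ with probability at least $By-Y(2t)\ge4Cy$. A child has some common label and value at most $t$ with probability at least $G-y/2$.

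So with probability at least $4Cy(G-y/2)$, the two children are twins, the first has value at most $t$, and the second has value above $2t$. On this event $h_{n+1}(\mathbf 0)>t$. The contribution of roots with two children is therefore at most
$$G-\tfrac12G^2-2Cy\big(G-\tfrac y2\big).$$
As $2Cy\le\frac14$, this expression is increasing in $G$ on $[0,\frac12]$. Using $G\le Y$ and $Y\ge y$, it is at most $Y-\frac12Y^2-CyY$. Adding (9) completes the induction.

Since $h_n\downarrow h$, (8) gives $\mathbb P(h(\mathbf 0)<t)\le y+t^k$ for all $t>0$. Hence $\mathbb P(h(\mathbf 0)=0)\le y<1$, and Lemma 5.2 yields $p<1$. ∎

*Proof of the lower bound in Theorem 5.1.* Suppose $p=1$ in a regime with label probabilities $q_1\le\dots\le q_K$. Put
$$b_u=\sqrt\varepsilon+2(q_1+\dots+q_u),\qquad 0\le u\le K.$$
If $q_{u+1}\ge Bb_u$ for some $u<K$, then Lemma 5.3 applies with $y=b_u$ and the first $u$ labels rare. This contradicts $p=1$. Hence $b_{u+1}\le(1+2B)b_u$ for all $u<K$, and
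$$2\le b_K\le(1+2B)^K\sqrt\varepsilon.$$
It follows that $K\ge\ln(1/\varepsilon)/(2\ln(1+2B))$. ∎

## 6 Further observations and open problems

Breaker's strategy in Lemma 4.1 wins on almost every tree against every sequence of Maker's moves. Maker, for her part, is free to ignore additional knowledge. Theorems 3.1, 4.2 and 5.1 and Corollary 4.3 therefore remain true if Maker sees the whole tree while Breaker sees only the labels. This is an instance of the asymmetric setting proposed in [8].

The supremum of the means at which $K$ labels can give $p=1$ lies between $2K$ and $(3K+1)/\ln2$. Its exact growth rate is open. By Theorem 3.2, any example exceeding $2K$ must use labels that look beyond the number of children.

Our general lower bounds use isomorphism invariance through Lemma 2.1. On an ordered tree, a label could instead point to a child by its position and so distinguish twins. We do not know whether Theorem 3.1 extends to such labels, possibly with a larger constant.

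Finally, Theorem 5.1 concerns one family of distributions. For Poisson offspring with mean below the critical value $\lambda_{\mathrm c}=3.3509\ldots$ of the revealed game [8], Corollary 4.3 shows that $\kappa$ is finite. It would be interesting to know whether $\kappa$ stays bounded as the mean increases to $\lambda_{\mathrm c}$.
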